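# Procurement Auctions for Facility Location: Frugality from a Single Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit procurement auctions for strategic uncapacitated facility location, where a buyer acquires facilities from owners with private costs and also bears the cost of connecting users to them. Balkanski, DeFilippis, Gkatzelis, and Tan showed that the VCG auction has frugality ratio exactly $3$. They also proposed a learning-augmented auction, stated to be $(1+\epsilon)$-consistent and $\max\{5,3+2/\epsilon\}$-robust.

We first give a short proof of the VCG theorem, using one exchange per winner and one chain of triangle inequalities. We then use the resulting payment bound to obtain a truthful auction that is $1$-consistent and $5$-robust, which meets their learning-augmented guarantee for every $\epsilon$ at once. A change of auction is necessary, since we show that the consistency of the original one is at least $3$. We finally recover their error-tolerant guarantee from the same bound.

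## 1 Introduction

An organization that leases sites to serve a population must weigh rent against travel distance. If the rents are known, this is the *uncapacitated facility location* (UFL) problem. If only the owners know their costs, the organization can run a truthful auction, but it then pays a premium to learn them. The *frugality ratio* measures this premium by comparing the buyer's total cost with the cost of the best solution that is disjoint from the optimum.

Balkanski, DeFilippis, Gkatzelis, and Tan [4] determined this ratio for the Vickrey–Clarke–Groves (VCG) auction, and asked how far predictions of the costs can reduce it. Their analysis rests on a rerouting lemma. It groups users by the pair of facilities that serve them in two solutions, ranks the groups by size, and routes each group through the next larger one. Their results with predictions then need weighted versions of this argument, split into several cases. We show that the guarantees can be obtained without this bookkeeping.

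### 1.1 Our Results

Our first result is a short proof that the frugality ratio of VCG is exactly $3$ [4, Theorem 3.4]. To bound the payment of a winner, we replace it by all benchmark facilities for which it is the nearest winner. Each user is then handled individually, with no grouping, ranking, or matching.

Our second result is a truthful auction that is $1$-consistent and $5$-robust. This strengthens the guarantee of $(1+\epsilon)$-consistency and $\max\{5,3+2/\epsilon\}$-robustness in [4, Theorem 4.1]. The only consequence of the metric that its proof uses is that the VCG payments total at most twice the benchmark.

Our third result is a truthful auction with ratio at most $1+\lambda\eta$ when the prediction error $\eta$ is within a chosen tolerance $\lambda$, and at most $6$ always. Together with VCG, it gives the guarantee of [4, Theorem 5.1].

The last two results use different auctions from those of [4]. For the particular auctions defined there, Theorems 4.1 and 5.1 are false as stated, and Appendix A gives counterexamples. None of our proofs relies on a result of [4].

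### 1.2 Related Work

Truthful mechanisms for strategic UFL go back to Archer and Tardos [2]. Talwar [7] bounded the frugality ratio of VCG by $4$ and related VCG overpayment to local search. The tight ratio and the star instance in Section 3 are due to [4], whose numbering we take from the arXiv version of December 2025.

Our payment bound adapts an idea from the analysis of local search. Arya et al. [3] bounded the opening cost of a local optimum using a coupling of users. Gupta and Tangwongsan [5, Lemmas 2.4 and 4.2] replaced the coupling by a map from each reference facility to its nearest open facility. We use their map, and inequality (3) below is their projection inequality. Local search opens one facility at a time, so their proof separates two kinds of facilities and combines closing, opening, and swapping moves. A VCG payment can be tested against any solution, so a single move suffices here.

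Mechanism design with predictions was introduced by Agrawal et al. [1] and by Xu and Lu [8]. Penalizing bids above a predicted level appears in the path auction of [8] and in [4]. Section 5 applies such a penalty to each facility separately. It also borrows from [4] the use of both the optimum and the benchmark as reference sets.

## 2 Preliminaries

An instance has nonempty finite sets $U$ of users and $L$ of facilities, opening costs $\mathbf o\in\mathbb R_{\ge0}^L$, and a metric $d$ on $U\cup L$ in which distinct points may be co-located. Let $d(x,S)=\min_{\ell\in S}d(x,\ell)$, with $d(x,\emptyset)=\infty$, and let $d(U',S)=\sum_{u\in U'}d(u,S)$ for $U'\subseteq U$. For $\mathbf b\in\mathbb R^L_{\ge0}$, write
$$b(S)=\sum_{\ell\in S}b_\ell,\qquad c_{\mathbf b}(S)=b(S)+d(U,S).$$
Let $\mathrm{OPT}(\mathbf b)$ minimize $c_{\mathbf b}$, with ties broken by a fixed order on sets, and let $v(\mathbf b)$ be its cost. Let $v_{-\ell}(\mathbf b)$ be the least cost of a set avoiding $\ell$, which does not depend on $b_\ell$. We abbreviate $c=c_{\mathbf o}$ and $O=\mathrm{OPT}(\mathbf o)$.

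**Strategic UFL.** Each cost $o_\ell$ is private. An auction collects bids $\mathbf b$, opens a set $S$, and pays $p_\ell$ to each $\ell\in S$. Winners have utility $p_\ell-o_\ell$ and losers have utility $0$. The auction is *truthful* if bidding $o_\ell$ is a dominant strategy.

A selection rule is *monotone* if a winner that lowers its bid still wins. A winner's *threshold* is the supremum of its winning bids when the other bids are fixed. A monotone rule with finite thresholds is truthful when each winner is paid its threshold [6, 2]. Indeed, this price is independent of the owner's bid, and a truthful owner wins when its cost is below the price and loses when its cost is above. All auctions in this paper pay thresholds.

**Frugality.** The *frugal solution* $F$ minimizes $c$ over subsets of $L\setminus O$. We assume $O\ne L$, since the benchmark is otherwise infinite. The *total cost* of an outcome is $\sum_{\ell\in S}p_\ell+d(U,S)$. The *frugality ratio* is the supremum, over instances with truthful bids, of the total cost divided by $c(F)$. Every facility is avoided by $O$ or by $F$, so
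$$c(O)\le v_{-\ell}(\mathbf o)\le c(F)\qquad\text{for all }\ell\in L.\tag{1}$$

**Learning-Augmented Framework.** The auction may also receive predicted costs $\hat{\mathbf o}\in\mathbb R^L_{\ge 0}$. It is *$\alpha$-consistent* if its total cost is at most $\alpha\,c(F)$ whenever $\hat{\mathbf o}=\mathbf o$. It is *$\beta$-robust* if its total cost is at most $\beta\,c(F)$ for every $\hat{\mathbf o}$.

## 3 Tight Frugality Bounds for the VCG Auction

**The VCG auction.** VCG opens $\mathrm{OPT}(\mathbf b)$. Changing $b_\ell$ shifts the costs of all sets containing $\ell$ equally and leaves all other costs fixed. The rule is therefore monotone, and the threshold of a winner $\ell$ is
$$\tau_\ell(\mathbf b)=b_\ell+v_{-\ell}(\mathbf b)-v(\mathbf b).\tag{2}$$

**Analysis of VCG.** By (2), any solution that avoids $\ell$ bounds the payment to $\ell$. We choose one such solution per winner, so that no opening cost and no user is charged twice.

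**Lemma 3.1 (Payment bound).** *For every bid vector $\mathbf b$ and every nonempty $R\subseteq L$,*
$$\sum_{\ell\in \mathrm{OPT}(\mathbf b)\setminus R}\tau_\ell(\mathbf b)\le b(R)+2\,d(U,R).$$

*Proof.* Let $W=\mathrm{OPT}(\mathbf b)$. Assign every user and every member of $R$ to a nearest facility in $W$. Let $U_\ell\subseteq U$ and $R_\ell\subseteq R$ be those assigned to $\ell$. Fix $\ell\in W\setminus R$ and consider
$$T=(W\setminus\{\ell\})\cup R_\ell,$$
which avoids $\ell$. Every $f\in R$ satisfies $d(f,T)\le d(f,W)$, because $T$ contains either $f$ or the facility to which $f$ is assigned.

Users outside $U_\ell$ keep their facility in $T$. If $u\in U_\ell$ and $f$ is its nearest facility in $R$, then
$$d(u,T)\le d(u,f)+d(f,T)\le d(u,f)+d(f,W)\le 2\,d(u,R)+d(u,W).\tag{3}$$
Hence, by (2),
$$\tau_\ell(\mathbf b)\le b_\ell+c_{\mathbf b}(T)-c_{\mathbf b}(W)\le b(R_\ell)+2\,d(U_\ell,R).$$
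The sets $R_\ell$ are disjoint, as are the sets $U_\ell$, so summing over $\ell$ proves the lemma. ∎

**Corollary 3.2.** *The VCG payments satisfy $\sum_{\ell\in O}\tau_\ell(\mathbf o)\le 2c(F)$, and the total cost of VCG is at most $3c(F)$.*

*Proof.* Apply Lemma 3.1 with $\mathbf b=\mathbf o$ and $R=F$, which is disjoint from $O$. Then add $d(U,O)\le c(O)\le c(F)$. ∎

For the matching lower bound we use the instance of [4].

**Lemma 3.3.** *For every $k\ge1$, there is a tree metric with $|L|=k+1$ on which VCG has ratio $\frac{3k}{k+2}=3-\frac{6}{|L|+1}$.*

*Proof.* Take $k$ paths $\ell_0-u_i-\ell_i$ with unit edges and a common center $\ell_0$. The users are the $u_i$. The center costs $2$, and the leaves $\ell_1,\dots,\ell_k$ cost $0$.

Opening exactly the leaves costs $k$. Any other set opens the center or leaves a user at distance at least $3$, and so costs at least $k+2$. Thus $O$ is the set of leaves, $F=\{\ell_0\}$, and $v_{-\ell_i}(\mathbf o)=c(F)=k+2$. By (2), each leaf is paid $2$, so the total cost is $3k$. ∎

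Corollary 3.2 and Lemma 3.3, with $k\to\infty$, give the theorem.

**Theorem 3.4.** *For metric uncapacitated facility location, VCG has frugality ratio exactly $3$.*

## 4 A Learning-Augmented Frugal Auction

When predictions are correct, the payment to a winner depends only on what would happen if it alone raised its bid. We therefore drop such a bidder whenever it is cheap to replace. Call $\ell$ a *holdout* at $\mathbf b$ if
$$\mathbf b_{-\ell}=\hat{\mathbf o}_{-\ell},\qquad b_\ell>\hat o_\ell,\qquad\text{and}\qquad v_{-\ell}(\mathbf b)\le 2\,v(\mathbf b).$$
A bid vector has at most one holdout. For each $\ell$, fix a set $A_\ell$ of least predicted cost among the sets avoiding $\ell$. If $\ell$ is a holdout at $\mathbf b$, then
$$c_{\hat{\mathbf o}}(A_\ell)=v_{-\ell}(\mathbf b)\le 2\,v(\mathbf b).\tag{4}$$
The auction replaces a holdout $\ell$ by $A_\ell$. To preserve monotonicity, it keeps a replacement open when that replacement lowers its own bid.

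> **Auction 1: Standby**
>
> 1. Let $S_1$ be $\mathrm{OPT}(\mathbf b)$ with the holdout at $\mathbf b$, if any, removed.
> 2. Let $S_2$ consist of the facilities $g$ such that $b_g\le\hat o_g$ and the vector $(\hat o_g,\mathbf b_{-g})$ has a holdout $\ell$ with $g\in A_\ell$.
> 3. Open $S=S_1\cup S_2$ and pay thresholds.

**Theorem 4.1.** *Standby is truthful, $1$-consistent, and $5$-robust. In particular, it is $(1+\epsilon)$-consistent and $\max\{5,3+2/\epsilon\}$-robust for every $\epsilon\in(0,2]$.*

### 4.1 Truthfulness of Standby

**Lemma 4.2.** *Standby is truthful, and its payments total at most $\sum_{g\in S_1}\tau_g(\mathbf b)+\hat o(S_2)$.*

*Proof.* Fix $\mathbf b_{-g}$. If $g$ is a holdout at some bid, then it is one at every higher bid, because $v$ is nondecreasing in $b_g$ and $v_{-g}$ is constant. Since $\mathrm{OPT}$ is monotone, so is $S_1$, and its thresholds are at most those of VCG. The rule $S_2$ is monotone with threshold $\hat o_g$, because its second condition does not involve $b_g$.

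The union is therefore monotone. Moreover, a winner can win at a higher bid only through a rule that already selects it, which gives the payment bound. ∎

### 4.2 Consistency Analysis of Standby

**Lemma 4.3.** *Standby is $1$-consistent.*

*Proof.* Let $\mathbf b=\mathbf o=\hat{\mathbf o}$. There is no holdout, so $S_1=O$ and $S_2=\emptyset$. Write $C=c(O)$ and $C_\ell=v_{-\ell}(\mathbf o)$.

Suppose that $\ell\in O$ still wins after raising its bid by $x>0$. It must win through $S_1$. It therefore lies in the new optimum, which then costs $C+x$. It is also not a holdout, so $C_\ell>2(C+x)$. Hence
$$p_\ell\le o_\ell+\max\{0,\;C_\ell/2-C\}.$$
With $H=\{\ell\in O:C_\ell>2C\}$, the total cost is at most
$$C+\sum_{\ell\in H}\Bigl(\frac{C_\ell}{2}-C\Bigr).$$
If $|H|\le1$, this equals $C$ or some $C_\ell/2$, and is at most $c(F)$ by (1). If $|H|\ge2$, we use $C_\ell\le C+\tau_\ell(\mathbf o)$ from (2), followed by Corollary 3.2, to bound it by
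$$\Bigl(1-\frac{|H|}{2}\Bigr)C+\frac12\sum_{\ell\in H}\tau_\ell(\mathbf o)\le c(F).\qquad ∎$$

### 4.3 Robustness Analysis of Standby

**Lemma 4.4.** *Standby is $5$-robust.*

*Proof.* Let $\mathbf b=\mathbf o$. Since $S_1\subseteq O$, Lemma 4.2 and Corollary 3.2 bound the total cost by $2c(F)+\hat o(S_2)+d(U,S)$. We show that the last two terms sum to at most $3c(F)$.

**Case one: $\mathbf o$ has a holdout $\ell$.** Here $o_\ell>\hat o_\ell$, and $(\hat o_g,\mathbf o_{-g})=\mathbf o$ for all $g\ne\ell$. Thus $S_2=A_\ell$. By (4) and (1),
$$\hat o(S_2)+d(U,S)\le c_{\hat{\mathbf o}}(A_\ell)=v_{-\ell}(\mathbf o)\le c(F).$$

**Case two: $\mathbf o$ has no holdout.** Here $O\subseteq S$, so $d(U,S)\le c(F)$, and we are done if $S_2$ is empty. Otherwise, take $g\in S_2$. The vector $\mathbf b'=(\hat o_g,\mathbf o_{-g})$ has a holdout $\ell$ with $g\in A_\ell$.

In particular, $\mathbf b'\ne\mathbf o$ and $\mathbf b'\ge\hat{\mathbf o}$ coordinatewise. So $o_g<\hat o_g$, and no other facility has cost below its prediction. This determines $g$, so $S_2=\{g\}$. By (4) and (1),
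$$\hat o(S_2)\le c_{\hat{\mathbf o}}(A_\ell)\le2\,v(\mathbf b')\le 2\,v_{-g}(\mathbf b')=2\,v_{-g}(\mathbf o)\le2c(F).\qquad ∎$$

*Proof of Theorem 4.1.* Combine Lemmas 4.2, 4.3, and 4.4. ∎

## 5 An Error-Tolerant Auction

Standby tests whether bids equal their predictions, so its improvement over VCG requires exact predictions. We now allow errors. The *prediction error* is the least $\eta\ge1$ such that $o_\ell/\eta\le\hat o_\ell\le\eta\,o_\ell$ for all $\ell$, or $\infty$ if there is no such number.

> **Auction 2: Doubling** (with tolerance $\lambda\ge1$)
>
> 1. For each $\ell$, set $w_\ell=b_\ell$ if $b_\ell\le\lambda\hat o_\ell$, and set $w_\ell=2b_\ell$ otherwise.
> 2. Open $W=\mathrm{OPT}(\mathbf w)$ and pay thresholds.

**Theorem 5.1.** *Doubling is truthful. Its total cost is at most $(1+\lambda\eta)\,c(F)$ if $\eta\le\lambda$, and at most $6\,c(F)$ for every $\eta$.*

*Proof.* Each $w_\ell$ is an increasing function of $b_\ell$ alone, so the rule is monotone. A winner loses once its modified bid exceeds $\tau_\ell(\mathbf w)$. Therefore
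$$p_\ell\le\tau_\ell(\mathbf w)\qquad\text{and}\qquad p_\ell\le\max\{\lambda\hat o_\ell,\;\tau_\ell(\mathbf w)/2\}.$$

Let $\mathbf b=\mathbf o$. If $\eta\le\lambda$, then $\mathbf w=\mathbf o$ and $W=O$. The second bound and Corollary 3.2 give a total cost of at most
$$\lambda\eta\,o(O)+c(F)+d(U,O)\le(1+\lambda\eta)\,c(F).$$

For general $\eta$, we have $\mathbf w\le2\mathbf o$. For each $R\in\{O,F\}$, the first bound and Lemma 3.1 give
$$\sum_{\ell\in W\setminus R}p_\ell\le w(R)+2\,d(U,R)\le 2c(R)\le 2c(F).$$
Every winner lies outside $O$ or outside $F$, so the payments total at most $4c(F)$. Finally, $d(U,W)\le c_{\mathbf w}(F)\le2c(F)$. ∎

**Corollary 5.2.** *For all $\epsilon\in(0,2]$ and $\lambda>1$, some truthful auction has ratio at most $\eta(1+\lambda)+2\epsilon$ when $\eta\le\lambda$, and at most $\max\{2\lambda^4+3\lambda^2,\;3+2/\epsilon\}$ otherwise.*

*Proof.* If $\epsilon\ge1/2$, both bounds are at least $3$, so VCG suffices. If $\epsilon<1/2$, Doubling suffices, since $1+\lambda\eta\le\eta(1+\lambda)$ and $6<3+2/\epsilon$. ∎

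## 6 Conclusion and Open Problems

One exchange per winner bounds the VCG payments by twice the frugal cost. This bound gives the tight ratio of $3$, and it is also enough to combine $1$-consistency with $5$-robustness. We do not know whether a $1$-consistent auction can be $3$-robust. We also leave open whether an auction with constant robustness can have a ratio that tends to $1$ as $\eta\to1$.

## References

[1] P. Agrawal, E. Balkanski, V. Gkatzelis, T. Ou, and X. Tan. Learning-augmented mechanism design: Leveraging predictions for facility location. In *EC*, 2022.

[2] A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. In *FOCS*, 2001.

[3] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM Journal on Computing*, 33(3):544–562, 2004.

[4] E. Balkanski, N. DeFilippis, V. Gkatzelis, and X. Tan. Procurement auctions with predictions: Improved frugality for facility location. In *NeurIPS*, 2025. arXiv version, December 2025.

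[5] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[6] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

[7] K. Talwar. The price of truth: Frugality in truthful mechanisms. In *STACS*, 2003.

[8] C. Xu and P. Lu. Mechanism design with predictions. In *IJCAI*, 2022. arXiv:2205.11313.

## A Counterexamples for the Original Auctions

This appendix explains why Sections 4 and 5 change the auctions. It is not used in any proof above. Both auctions of [4] compute $\hat O=\mathrm{OPT}(\hat{\mathbf o})$, open a set of least score, and pay thresholds. Every set $S\ne\hat O$ has score $c_{\mathbf b}(S)$, and only the score of $\hat O$ is modified.

**PredictedLimits.** When scoring $\hat O$, this auction multiplies each bid that exceeds its prediction by $2/\epsilon$. The consistency proof [4, Lemma 4.3] applies this factor to each winner's threshold. However, a facility that overbids can still win as a member of another, unscaled set.

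**Proposition A.1.** *For every $\epsilon\in(0,2]$, the consistency of PredictedLimits is at least $3$. It is therefore not $(1+\epsilon)$-consistent for any $\epsilon\in(0,2)$.*

*Proof.* Take the star of Lemma 3.3 and add a facility $z$ of cost $1/k$ at the location of $\ell_1$. Let the predictions be exact. The auction opens $\hat O=O=\{\ell_1,\dots,\ell_k\}$, and $c(F)\le k+2$.

Suppose that a leaf $\ell_i$ with $i\ge2$ bids $x<2-1/k$. Every set avoiding $\ell_i$ has score at least $k+2$. The unscaled set $(O\setminus\{\ell_1\})\cup\{z\}$ has score $k+1/k+x<k+2$. So $\ell_i$ still wins, and its threshold is at least $2-1/k$. The ratio is at least
$$\frac{k+(k-1)(2-1/k)}{k+2},$$
which tends to $3$. ∎

**ErrorTolerant.** Whenever $b_\ell\le\lambda\hat o_\ell$ for all $\ell\in\hat O$, this auction gives $\hat O$ the score $c_{\mathbf b}(\hat O)/\lambda^2$. Each winner can then collect the discount on the whole solution.

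**Proposition A.2.** *For every $\lambda>1$ and $\epsilon\in(0,2]$, the robustness of ErrorTolerant is unbounded.*

*Proof.* Take $k\ge2$ sites at pairwise distance $3\lambda k$. Site $i$ has one user and two facilities $a_i$ and $a_i'$, of costs $1$ and $2$. Let $\hat{\mathbf o}=\lambda k\,\mathbf o$. Then the auction opens $\hat O=O=\{a_1,\dots,a_k\}$, and $c(F)=2k$.

Suppose that $a_i$ bids $x=(\lambda^2-1)k$. Since $x\le\lambda\hat o_{a_i}$, the score of $\hat O$ is $(k-1+x)/\lambda^2<k$. Every set avoiding $a_i$ has score at least $k+1$, so $a_i$ still wins. Each of the $k$ winners is therefore paid at least $(\lambda^2-1)k$. The ratio is at least $(\lambda^2-1)k/2$, which is unbounded in $k$. ∎
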